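# The Accuracy Gain of Semi-Differential Privacy under Invariant Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the Semi-DP framework of Cho and Awan, this paper asks how much accuracy is gained by designing a mechanism around an invariant, when the same guarantee could be inherited from an ordinary differentially private (DP) mechanism. We study linear queries under Gaussian DP, with the one-way margins of $p$ features on $q$ levels as the invariant, and compare the best mechanism of each kind. For large counts and privacy parameter at most $1/q$, the largest ratio of root mean squared errors is $\Theta(\log p)$ when $q$ is fixed and $\Theta(\sqrt p)$ when $q\ge p^2$. In general it is $\min\{\sqrt p,\sqrt q\log p\}$ up to a factor of order $\log^{3/2}q$. The upper bounds use the invariant only in post-processing, while the lower bounds cover every DP mechanism, even one that knows the invariant in advance. The main tool is a sharp Hilbert-valued form of the Kalton–Roberts theorem.

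## 1 Introduction

Statistical agencies that adopt differential privacy (Dwork et al., 2006) must often publish some counts exactly. Cho and Awan (2024) handle such invariants through semi-differential privacy (Semi-DP), which compares only databases that agree with the published counts and differ in a limited number of records. For the one-way margins of $p$ features, they show that allowing $a=p+1$ records to change lets any one record take any feasible value.

A curator can meet this guarantee in two ways. The first is to run an ordinary DP mechanism with its privacy parameter divided by $a$ and appeal to group privacy. The second is to customize the noise to the invariant-conforming databases. In the experiments of Cho and Awan, the customized mechanisms are considerably more accurate.

However, the ordinary mechanisms in those experiments make no use of the invariant, although it is public. The first route also gives a stronger guarantee, since it protects all neighboring databases. It is therefore natural to ask *how much more accurate the best Semi-DP mechanism can be than the best ordinary DP mechanism that implies the same guarantee.*

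We show that the advantage is unbounded, but grows only logarithmically with the number of binary features. With many levels per feature it reaches the square root of the adjacency radius, and it never exceeds that order.

### 1.1 Related Literature

Semi-privacy originates in Awan and Vadhan (2023). Other treatments of invariants include Gao et al. (2022), Bailie et al. (2026) and Lafferty and Roy (2026). Our mechanism withholds noise from the part of a query that the invariant determines, as the projected mechanisms of Gao et al. do. What is new here is the bound on how well this idea can perform.

Our question is related to extending a private mechanism from a subset of databases (Blocki et al., 2013; Raskhodnikova and Smith, 2016). Borgs et al. (2018) showed that this costs only a factor of two under pure DP. Our reduction from arbitrary mechanisms to ellipsoids combines the averaging argument of Bhaskara et al. (2012), the covariance bounds of Edmonds et al. (2020) and Nikolov and Tang (2024), and linearization in the manner of Lindenstrauss (1964). Unlike those privacy lower bounds, ours assumes accuracy only on the invariant-conforming databases.

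The closest mathematical work concerns nearly additive set functions. Kalton and Roberts (1983) proved that a real-valued one is within a constant of an additive function; see also Chierichetti et al. (2015), Feige et al. (2017) and Ho and Kania (2026). Kalton and Pełczyński (1997) showed, in the language of twisted sums, that no constant suffices for Hilbert-valued functions; see also Kochanek (2013).

For $q=2$ our hard query is a version of the map $s\log|s|$ of Kalton and Peck (1979), and we claim no novelty for the logarithmic lower bound in that approximation problem. We are not aware of an earlier matching upper bound. Our proof uses a doubling argument in the spirit of Enflo et al. (1975), together with the complex Riesz products that appear in Blei's (1977) proof of Grothendieck's inequality.

### 1.2 Our Contributions

- **The Gain of Semi-DP:** We determine the order of the gain for fixed $q$ and for $q\ge p^2$, and up to a power of $\log q$ otherwise (Theorem 7).

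- **Mechanism Design:** For every linear query and every privacy level, an ordinary Gaussian mechanism followed by post-processing matches the customized one up to a factor $\min\{2\sqrt{p+1},\,C\sqrt q\log(pq)\}$ (Theorem 10).

- **A Hilbert-Valued Kalton–Roberts Theorem:** A nearly additive Hilbert-valued function of $r$ binary variables is within $O(\log r)$ of an additive one, and this order is optimal (Theorem 11).

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 defines the gain and states the main theorem. Sections 4 and 5 give the upper and lower bounds, Section 6 treats contingency tables, and Section 7 discusses limitations. All proofs are in Appendix A.

## 2 Preliminaries on Semi-Differential Privacy

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball.

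### 2.1 Privacy with Invariant Margins

Let $p,q\ge2$, $\mathcal X=\{0,\dots,q-1\}^p$ and $\mathcal D=\mathcal X^n$. The invariant $t=(t_{jb})$ counts the records whose $j$-th feature has level $b$, and $t_{\min}$ is its smallest entry. The databases with these margins form the set $\mathcal D_t$. Two databases are $A_k$-adjacent if their Hamming distance $H(X,X')$ is at most $k$. We use the radius $a=p+1$, which is valid for every $t$.

Let $T(P,Q)$ be the tradeoff function for testing $P$ against $Q$, and let $G_\mu=T(N(0,1),N(\mu,1))$.

**Definition 1** (Semi-DP: Cho and Awan, 2024). A mechanism $M$ is $(\mathcal D',A,f)$-DP if $T(M(X),M(X'))\ge f$ for all $A$-adjacent $X,X'\in\mathcal D'$. It is *$G_\mu$-Semi-DP* if it is $(\mathcal D_t,A_a,G_\mu)$-DP.

**Lemma 2** (Standard facts; see Dong et al., 2022).

1. $(\mathcal D,A_1,G_\nu)$-DP implies $(\mathcal D,A_k,G_{k\nu})$-DP.
2. The inequality $T(P,Q)\ge G_\mu$ is preserved when pairs $(P,Q)$ are mixed with common weights.
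3. If $T(P,Q)\ge G_\mu$, then $P$ and $Q$ are mutually absolutely continuous. By Blackwell's theorem, $\mathbb E_P\,\chi(dQ/dP)\le\mathbb E\,\chi(e^{\mu Z-\mu^2/2})$ for every convex $\chi$ on $[0,\infty)$, where $Z\sim N(0,1)$.
4. If $s\in\Sigma^{1/2}B$, then $T(N(0,\Sigma/\mu^2),N(s,\Sigma/\mu^2))\ge G_\mu$.

### 2.2 Linear Queries and Sensitivity

A *linear query* is $\phi(X)=\sum_i\varphi(X^{(i)})$, where $\varphi:\mathcal X\to\mathbb R^d$. Define

$$S_k=\Big\{\sum_{i=1}^k\big(\varphi(x^i)-\varphi(y^i)\big):\ (x^i)\text{ and }(y^i)\text{ have equal one-way margins}\Big\},\qquad \delta_k(\varphi)=\max_{s\in S_k}\|s\|.$$

The Semi-DP sensitivity space is contained in $S_a$. It equals $S_a$ when $t_{\min}\ge a$, because any $a$ records can then be completed to a member of $\mathcal D_t$. In that case, the customized Gaussian mechanism of Cho and Awan adds noise $N(0,(\delta_a/\mu)^2\Pi)$, where $\Pi$ is the orthogonal projection onto $\operatorname{span}(S_a)$.

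Repeating a two-record change $\lfloor a/2\rfloor$ times shows that

$$\delta_2\le 3\delta_a/a. \tag{1}$$

A function $L:\mathcal X\to\mathbb R^d$ is *additive* if $L(x)=\sum_jL_j(x_j)$. On $\mathcal D_t$ its sum over the records is the public vector $L[t]=\sum_{j,b}t_{jb}L_j(b)$. We write

$$\operatorname{dist}(\varphi)=\min_{L\text{ additive}}\ \max_{x\in\mathcal X}\|\varphi(x)-L(x)\|.$$

We rely on two published theorems.

**Theorem 3** (Kalton and Roberts, 1983). *Let $g$ be a real function on the subsets of a finite set, with $g(\emptyset)=0$ and $|g(E\cup E')-g(E)-g(E')|\le1$ for disjoint $E,E'$. Then $g$ is uniformly within $45$ of an additive set function.*

**Theorem 4** (Borgs et al., 2018). *Suppose a mechanism on $\mathcal H\subseteq\mathcal D$ satisfies $\mathbb P(M(X)\in E)\le e^{\epsilon H(X,X')}\,\mathbb P(M(X')\in E)$ for all $X,X'\in\mathcal H$ and all events $E$. Then some $2\epsilon$-DP mechanism on $\mathcal D$ has the same output distributions on $\mathcal H$.*

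## 3 The Gain of Semi-DP

This section defines the comparison, states the main result, and reduces it to geometry.

### 3.1 Comparison with the Best Ordinary Mechanism

**Example 5.** If $\varphi$ is additive and nonconstant, the customized mechanism adds no noise, whereas the usual Gaussian mechanism does. The ratio of their errors is infinite. Yet the constant output $L[t]$ is perfectly private and is exact on $\mathcal D_t$.

Example 5 shows that a fair comparison must let both mechanisms use $t$.

**Definition 6** (Gain). The error of a mechanism $M$ is $\max_{X\in\mathcal D_t}(\mathbb E\|M(X)-\phi(X)\|^2)^{1/2}$. Let $R_{Semi}$ be its infimum over $G_\mu$-Semi-DP mechanisms, and let $R_{DP}$ be its infimum over $(\mathcal D,A_1,G_{\mu/a})$-DP mechanisms. The *gain* is

$$\Gamma(p,q,\mu)=\sup_\varphi\ \limsup_{t_{\min}\to\infty}\frac{R_{DP}}{R_{Semi}},$$

where $\varphi$ ranges over non-additive functions of any output dimension.

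Both infima are taken with $t$ fixed. The ordinary mechanism may therefore depend on $t$, be biased or non-Gaussian, and be inaccurate outside $\mathcal D_t$. Group privacy gives $\Gamma\ge1$.

**Theorem 7** (Order of the gain). *Let $0<\mu\le1/q$ and $\kappa=\min\{\sqrt p,\sqrt q\log p\}$. Then*

$$\frac{c\,\kappa}{\log^{3/2}q}\le\Gamma(p,q,\mu)\le C\kappa .$$

*Moreover, $\Gamma\ge c\sqrt{q/\log q}\,\log p$ if $p\ge q^2$, and $\Gamma\ge c\sqrt p$ if $q\ge p^2$. In particular, $\Gamma=\Theta(\log p)$ for fixed $q$, and $\Gamma=\Theta(\sqrt p)$ for $q\ge p^2$.*

**Remark 8.** For fixed $q$, the proof gives $\Gamma=\Theta(\log p)$ for all $\mu\le1$. It gives the same order for any other radius $a\ge2$, provided that also $\mu/a\le1/(p+1)$.

### 3.2 Characterization of the Optimal Errors

For bounded $S\subseteq\mathbb R^d$, let

$$\gamma(S)=\inf\{\sqrt{\operatorname{tr}\Sigma}:\ \Sigma\succeq0,\ S\subseteq\Sigma^{1/2}B\},\qquad \gamma^*(\varphi)=\inf_{L\text{ additive}}\gamma\big((\varphi-L)(\mathcal X)\big).$$

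Taking $\Sigma$ to be a multiple of the identity gives $\gamma(S_a)\le\sqrt d\,\delta_a$ and $\gamma^*(\varphi)\le\sqrt d\,\operatorname{dist}(\varphi)$.

**Proposition 9.** *For every $t$, we have $R_{Semi}\le\gamma(S_a)/\mu$ and $R_{DP}\le2a\gamma^*(\varphi)/\mu$. If $\mu\le1$, then*

$$\liminf_{t_{\min}\to\infty}R_{Semi}\ge\frac{\gamma(S_a)}{2\mu},\qquad \liminf_{t_{\min}\to\infty}R_{DP}\ge c\,e^{-q^2\mu^2}\,\frac{a\,\gamma^*(\varphi)}{\mu}.$$

Thus, for $\mu\le1/q$ and up to a constant, the best use an ordinary mechanism can make of the invariant is to subtract an additive function from the query.

## 4 Mechanism Design

In this section we construct ordinary DP mechanisms that nearly match the customized ones.

### 4.1 Gaussian Mechanism with an Additive Correction

**Algorithm 1** (Corrected Gaussian Mechanism)

1. **Input:** function $\varphi$, database $X$, invariant $t$, privacy parameter $\mu$.
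2. Choose an additive $L$ that attains $\operatorname{dist}(\varphi)$, with $\varphi-L$ taking values in $\operatorname{span}(S_a)$.
3. Sample $Y\sim N\big(\sum_i(\varphi-L)(X^{(i)}),\ (2a\operatorname{dist}(\varphi)/\mu)^2\,\Pi\big)$.
4. **Output:** $Y+L[t]$.

By Lemma 2(4), $Y$ is $(\mathcal D,A_1,G_{\mu/a})$-DP, and it is computed without $t$. The output is unbiased on $\mathcal D_t$. The next theorem bounds its noise.

**Theorem 10.** *For every $d$ and every $\varphi:\mathcal X\to\mathbb R^d$,*

$$\operatorname{dist}(\varphi)\le\min\big\{\sqrt a,\ C\sqrt q\log(pq)\big\}\,\frac{\delta_a(\varphi)}a .$$

*Hence, for every $\mu>0$ and $t_{\min}\ge a$, the noise of Algorithm 1 is that of the customized Gaussian mechanism multiplied by at most $\min\{2\sqrt{p+1},\,C\sqrt q\log(pq)\}$.*

The inequality also justifies step 2. The function $(I-\Pi)\varphi$ has $\delta_a=0$, so it is additive and can be absorbed into $L$.

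The logarithmic bound rests on the following result.

**Theorem 11** (Hilbert-valued Kalton–Roberts theorem). *Suppose $\psi:\{-1,1\}^r\to\mathbb R^d$ satisfies $\|\psi(y^1)+\psi(y^2)-\psi(y^3)-\psi(y^4)\|\le1$ whenever $y^1+y^2=y^3+y^4$. Then $\operatorname{dist}(\psi)\le C\log(2r)$, independently of $d$.*

Theorem 3 approximates each one-dimensional projection of $\psi$ separately. The difficulty in Theorem 11 is to find one additive function that works in every direction.

### 4.2 The $K$-Norm Mechanism

Under pure DP, Cho and Awan add noise with density proportional to $e^{-\epsilon\|v\|_K}$ on $\operatorname{span}(S_a)$, where $K$ is the convex hull of $S_a$. For fixed $q$, the advantage of this mechanism does not grow with $p$.

**Proposition 12.** *For every $\varphi$, $t$ and $\epsilon$, there is an $(\epsilon/a)$-DP mechanism on $\mathcal D$ whose output on $\mathcal D_t$ is $\phi(X)$ plus $C\sqrt q$ times this $K$-norm noise.*

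## 5 Queries with a Large Gain

To obtain lower bounds, we fix $N=2pq$ random reference records. Each coordinate of the query counts the features on which a record agrees with one reference record, and then applies a sum of soft thresholds to the centered count.

Agreement counts are additive, and no record agrees unusually well with many references. The Semi-DP sensitivity is therefore small. On the other hand, the query maps the references to orthogonal vectors, and there are too many of them for an additive function to fit.

**Theorem 13.** *There is an absolute constant $p_0$ such that, for $p\ge p_0$, some $\varphi:\mathcal X\to\mathbb R^N$ satisfies $\delta_k(\varphi)\le k$ for all $k$ and $\gamma^*(\varphi)\ge c\lambda\sqrt N$, where*

$$\lambda=\begin{cases}\sqrt{q/\log q}\,\log p,& q\le\sqrt p,\\ \min\{\sqrt{q/\log q},\ \sqrt p/\log q\},&\sqrt p<q<p^2,\\ \sqrt p,& q\ge p^2.\end{cases}$$

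For $q=2$, this function has $\delta_2\le2$ and $\operatorname{dist}(\varphi)\ge c\log p$, so Theorem 11 is sharp.

## 6 Application to Contingency Table Analysis

Consider the $q\times q$ table, for which $p=2$, $a=3$ and $\varphi(x)=e_{x_1}e_{x_2}^\top$. The naive mechanism used as a baseline by Cho and Awan has error $3\sqrt2\,q/\mu$.

**Proposition 14.** *Let $t_{\min}\ge3$. The customized Gaussian mechanism has error $\delta_3(q-1)/\mu$, where $\delta_3=2$ for $q=2$ and $\delta_3=\sqrt6$ for $q\ge3$. Some $(\mathcal D,A_1,G_{\mu/3})$-DP mechanism has error $3\sqrt{2(1-1/q)}\,(q-1)/\mu$, which is larger by a factor less than $\sqrt3$.*

For the $2\times2$ table, using the invariant reduces the ratio of errors from $3\sqrt2\approx4.24$ to $1.5$. The first version of Cho and Awan (2024) reports sensitivity $2$ for all table sizes. The value $\sqrt6$ arises because $A_3$ also allows three records to permute their second features cyclically.

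**Remark 15** (State population totals). Records may carry further attributes $z$ that do not enter the invariant. Changing $z$ to a fixed $z_0$ in $a$ identical records preserves the invariant, so $\|\varphi(x,z)-\varphi(x,z_0)\|\le\delta_a/a$. In the Census analysis of Cho and Awan, $x$ is a single feature, the state, and $a=2$. Then $L(x)=\varphi(x,z_0)$ is additive, and the corrected mechanism needs at most twice the customized noise for every linear query.

## 7 Conclusion and Discussion

For linear queries and a few invariant margins, an ordinary DP mechanism attains the accuracy of Semi-DP up to a small factor while giving a stronger guarantee. With many margins, there are queries for which no ordinary mechanism can do so, even with advance knowledge of the invariant.

The results have three limitations. First, Theorem 7 leaves a gap of $\sqrt{\log q}$ when $q\le\sqrt p$, and of at most $\log^{3/2}q$ when $\sqrt p<q<p^2$. Second, the lower bounds assume large counts, and their constants are uniform in $q$ only for $\mu\le1/q$. We do not know whether the gain reaches $\sqrt p$ at constant $\mu$. Third, step 2 of Algorithm 1 is a convex program with $q^p$ constraints, so it is efficient in the size of the table but not in $p$.

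## Appendix A. Proofs

### A.1 A Duality Lemma

A scalar form of the following lemma appears in Chierichetti et al. (2015).

**Lemma 16.** *There is a random pair $(x,u)\in\mathcal X\times B$ such that $\mathbb E[u\mid x_j]=0$ for every $j$ and $\mathbb E\langle\varphi(x),u\rangle=\operatorname{dist}(\varphi)$.*

**Proof.** If $\operatorname{dist}(\varphi)=0$, take $u=0$. Otherwise the Hahn–Banach theorem gives $w:\mathcal X\to\mathbb R^d$ that annihilates all additive functions and satisfies $\sum_x\|w(x)\|=1$ and $\sum_x\langle w(x),\varphi(x)\rangle=\operatorname{dist}(\varphi)$. Draw $x$ with probability $\|w(x)\|$ and put $u=w(x)/\|w(x)\|$. Testing against the additive functions $v\,\mathbb 1\{x_j=b\}$ gives $\mathbb E[u\mid x_j]=0$. ∎

For independent copies $u^1,\dots,u^k$ of a centered vector in $B$, we will use the bound $\mathbb E\|\sum_iu^i\|\le\sqrt k$.

### A.2 Proof of Theorem 11

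**Normalization.** Identify the vertices of the cube with subsets of $[r]$. Additive functions on the cube are the affine ones. Subtracting one, we may assume that $\psi$ vanishes on the empty set and on singletons. Adding elements one at a time then gives $\|\psi\|\le r$ everywhere.

Let $F$ be the multilinear extension of $\psi$ to $[-1,1]^r$. Its second partial derivatives have norm at most $r$. By Theorem 3, for each unit vector $w$ the function $\langle w,\psi\rangle$ is within $45$ of an affine function, and so is $\langle w,F\rangle$. Hence, for random $Y,Y'\in[-1,1]^r$,

$$\mathbb EY=\mathbb EY'\quad\Longrightarrow\quad\|\mathbb EF(Y)-\mathbb EF(Y')\|\le90. \tag{2}$$

Take $(x,u)$ from Lemma 16 and multiply both by one independent random sign. This changes $\mathbb E\langle\psi(x),u\rangle$ by at most $1/2$, because $\mathbb Eu=0$ and $\psi(x)+\psi(-x)$ is within $1$ of $\psi(\mathbf 1)+\psi(-\mathbf 1)$. The new pair satisfies

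$$\mathbb Ex=0,\qquad\mathbb Eu=0,\qquad\mathbb E[x_ju]=0,\qquad\mathbb E\langle\psi(x),u\rangle\ge\operatorname{dist}(\psi)-\tfrac12. \tag{3}$$

Let $(x^l,u^l)$ be independent copies of this pair. For $m\ge0$ and $k=4^m$, define $Y_m\in\mathbb R^r$ and $J_m\in\mathbb R$ by

$$(Y_m)_j=\frac12\operatorname{Im}\prod_{l=1}^k\Big(1+\frac{\mathrm i\,x^l_j}{\sqrt k}\Big),\qquad J_m=\sqrt k\ \mathbb E\langle F(Y_m),u^1\rangle .$$

The product has modulus $(1+1/k)^{k/2}<2$, so $Y_m\in[-1,1]^r$. By symmetry, $u^1$ may be replaced by any $u^l$ with $l\le k$.

**The first scale.** We have $Y_0=x^1/2$, the midpoint of $x^1$ and $0$. By (2) and (3),

$$J_0\ge\tfrac12\operatorname{dist}(\psi)-91 .$$

**Consecutive scales.** For each $l\le k$ independently, replace $x^l$ by a fresh copy with probability $1/2$. Let $\tilde Y$ be $Y_m$ computed from the resulting sequence. Given $(x^l,u^l)_{l\le k}$, the $j$-th coordinates of both $\tilde Y$ and $Y_{m+1}$ have conditional mean

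$$\frac12\operatorname{Im}\prod_{l=1}^k\Big(1+\frac{\mathrm i\,x^l_j}{2\sqrt k}\Big).$$

Put $U=\sum_{l\le k}u^l$. Applying (2) conditionally gives

$$\big|\mathbb E\langle F(\tilde Y)-F(Y_{m+1}),U\rangle\big|\le90\sqrt k .$$

If $x^l$ is replaced, then $u^l$ is independent of $\tilde Y$. If it is kept, then $(\tilde Y,u^l)$ is distributed as $(Y_m,u^l)$. Thus $\mathbb E\langle F(\tilde Y),U\rangle=\sqrt k\,J_m/2$. By definition, $\mathbb E\langle F(Y_{m+1}),U\rangle=\sqrt k\,J_{m+1}/2$. Therefore $|J_{m+1}-J_m|\le180$.

**The last scale.** Separating the first factor of the product gives $(Y_m)_j=Y'_j+Z_jx^1_j/\sqrt k$, where $Y',Z\in[-1,1]^r$ are independent of $(x^1,u^1)$. By Taylor's theorem,

$$\Big\|F(Y_m)-F(Y')-\frac1{\sqrt k}\sum_jZ_jx^1_j\,\partial_jF(Y')\Big\|\le\frac{r^3}{2k}.$$

By (3), both subtracted terms have zero expected inner product with $u^1$. Hence $|J_m|\le2^{-m}r^3$.

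Taking $m=\lceil3\log_2r\rceil$ yields $\operatorname{dist}(\psi)\le2(92+180m)$. ∎

### A.3 Proof of Theorem 10

**The bound $\sqrt a$.** Take independent copies $(x^i,u^i)$, $i\in\mathbb Z/a\mathbb Z$, of the pair in Lemma 16. Define records $y^i$ by $y^i_j=x^{i+j}_j$. The two $a$-tuples have the same margins.

Since $p<a$, each $y^i$ contains at most one coordinate of $x^l$, so $\mathbb E[u^l\mid y^i]=0$. Also $\mathbb E[u^l\mid x^i]=0$ for $i\ne l$. Consequently,

$$a\operatorname{dist}(\varphi)=\mathbb E\Big\langle\sum_i\big(\varphi(x^i)-\varphi(y^i)\big),\ \sum_lu^l\Big\rangle\le\delta_a\sqrt a .$$

**The logarithmic bound.** By (1), it suffices to prove $\operatorname{dist}(\varphi)\le C\sqrt q\log(pq)$ when $\delta_2(\varphi)\le1$ and $\varphi(0)=0$.

For a nonnegative $p\times(q-1)$ matrix $w$ with row sums at most one, let $f(w)=\mathbb E\varphi(x)$. Here the features of $x$ are independent, and $\mathbb P(x_j=b)=w_{jb}$ for $b\ge1$. Let $\tau(x)$ be the matrix with entries $\mathbb 1\{x_j=b\}$, $b\ge1$, so that $f(\tau(x))=\varphi(x)$.

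Draw independent records from $w$ and $w'$, and exchange each feature between them independently with probability $1/2$. The margins are unchanged, and each new record has the law given by $(w+w')/2$. Hence

$$\big\|f(w)+f(w')-2f\big(\tfrac{w+w'}2\big)\big\|\le1. \tag{4}$$

It follows that any sum $\sum_{i=1}^4f(w^i)$ is within $4$ of $4f(\frac14\sum_iw^i)$. Since $f(0)=0$, it also follows that $\|f(w)-2^sf(2^{-s}w)\|\le2^s$ for every integer $s\ge0$.

Choose $Q=4^s$ with $q\le Q<4q$, and distinct rows $\chi_0,\dots,\chi_{q-1}$ of a Hadamard matrix of order $Q$. For $y\in\{-1,1\}^{p\times Q}$ with rows $y_j$, define

$$W(y)_{jb}=Q^{-3/2}\langle y_j,\chi_b\rangle\quad(b\ge1),\qquad \psi(y)=f(W(y)_+)-f(W(y)_-),$$

where the subscripts denote entrywise positive and negative parts. By the Bessel and Cauchy–Schwarz inequalities, each row of $W(y)$ has $\ell_1$ norm at most one. Thus $\psi$ is well defined.

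Suppose $y^1+y^2=y^3+y^4$ and write $W^i=W(y^i)$. Then

$$W^1_++W^2_++W^3_-+W^4_-=W^1_-+W^2_-+W^3_++W^4_+ .$$

The four-term consequence of (4) shows that $\psi/8$ satisfies the hypothesis of Theorem 11. Hence $\operatorname{dist}(\psi)\le C\log(pq)$.

Finally, let $y(x)$ have rows $\chi_{x_1},\dots,\chi_{x_p}$. Then $W(y(x))=2^{-s}\tau(x)$, so $\|\varphi(x)-2^s\psi(y(x))\|\le2^s$. An affine function of $y(x)$ is additive in $x$. Therefore

$$\operatorname{dist}(\varphi)\le2\sqrt q\,\big(1+\operatorname{dist}(\psi)\big), \tag{5}$$

which completes the proof. ∎

### A.4 Proof of Proposition 9

For the upper bounds, add Gaussian noise to $\phi(X)$ or to $\sum_i(\varphi-L)(X^{(i)})+L[t]$, and apply Lemma 2(4).

For the lower bounds, take a sequence with $t_{\min}\to\infty$ and mechanisms whose errors converge to the relevant lower limit $R$. Randomly permuting the input preserves privacy, by Lemma 2(2), and does not increase the error. We may therefore regard $M$ as a function of the histogram $h\in\mathbb Z_{\ge0}^{\mathcal X}$. Histograms at $\ell_1$ distance at most $2k$ come from $A_k$-adjacent databases. We extend $\phi$ and $\tau$ linearly to $\mathbb Z^{\mathcal X}$.

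**Averaging over $\mathcal D_t$.** Let $\mathcal Z\subset\mathbb Z^{\mathcal X}$ be the lattice of vectors with total zero, and let $V\subset\mathcal Z$ be the sublattice with zero margins. Some histogram $h_0$ with margins $t$ has all entries at least $n_0=\lfloor t_{\min}/q^{p-1}\rfloor$.

Let $h=h_0+v$, where the coordinates of $v$ in a fixed basis of $V$ are independent and uniform on $\{0,\dots,\lfloor\sqrt{n_0}\rfloor\}$. For fixed $g\in\mathcal Z$, the vector $h+g$ is eventually nonnegative. For fixed $v'\in V$, the total variation distance between $h$ and $h+v'$ tends to zero.

Let $P_g$ be the law of $M(h+g)-\phi(h)$. Here $g\in V$ in the Semi-DP case and $g\in\mathcal Z$ in the DP case. For fixed $g$, the conditional mean given $h$ is bounded uniformly over the sequence and over histograms $h$ with margins $t$ and $h+g\ge0$. For $g\in V$ this follows from accuracy. For other $g$ it follows from accuracy at $h$, Lemma 2(1), Lemma 2(3) and Cauchy–Schwarz.

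Pass to a subsequence along which the mean of each $P_g$ converges to some $m(g)$, and the second moment matrix of $P_0$ converges to some $\Sigma$. Then $\operatorname{tr}\Sigma\le R^2$. The total variation estimate gives

$$m(g+v')=m(g)+\phi(v')\qquad(v'\in V). \tag{6}$$

Applying Cauchy–Schwarz in each direction and passing to the limit gives

$$\Big\|\frac{dP_{g'}}{dP_0}-\frac{dP_g}{dP_0}\Big\|_{L^2(P_0)}\le\zeta\ \text{ eventually}\quad\Longrightarrow\quad m(g')-m(g)\in\zeta\,\Sigma^{1/2}B. \tag{7}$$

**The Semi-DP case.** Each $s\in S_a$ equals $\phi(g)$ for some $g\in V$ with $\|g\|_1\le2a$. By Lemma 2, $\|dP_g/dP_0-1\|^2_{L^2(P_0)}\le e^{\mu^2}-1\le4\mu^2$. Then (6) and (7) give $s\in2\mu\Sigma^{1/2}B$, so $\gamma(S_a)\le2\mu R$.

**The DP case.** Put $\nu=\mu/a$ and $\rho=(q-1)(p+1)$, so that $\rho\nu\le q\mu$. Suppose $\|g\|_1\le2\rho$ and $\|g'-g\|_1\le2$. The square of the norm in (7) is

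$$\mathbb E_{P_g}\Big[\frac{dP_g}{dP_0}\Big(\frac{dP_{g'}}{dP_g}-1\Big)^2\Big]\le\Big(\mathbb E_{P_0}\Big(\frac{dP_g}{dP_0}\Big)^3\Big)^{1/2}\Big(\mathbb E_{P_g}\Big(\frac{dP_{g'}}{dP_g}-1\Big)^4\Big)^{1/2}.$$

By Lemma 2, the first expectation on the right is at most $e^{3\rho^2\nu^2}$. The second is at most $e^{6\nu^2}-4e^{3\nu^2}+6e^{\nu^2}-3\le C\nu^4$. Hence

$$m(g')-m(g)\in\mathcal E:=Ce^{q^2\mu^2}\nu\,\Sigma^{1/2}B .$$

The map $\tau:\mathcal Z\to\mathbb Z^{p\times(q-1)}$ is onto and has kernel $V$. By (6), $m(g)-\phi(g)=\eta(\tau g)$ for some function $\eta$.

Every $z\in\{0,\dots,p+1\}^{p\times(q-1)}$ has row sums at most $\rho$. It therefore equals $\tau g$ with $g=\sum_{i=1}^\rho(e_{x^i}-e_0)$ for some records $x^i$. Taking $g'=g+e_x-e_0$ shows that, for all such $z$ and all $x\in\mathcal X$,

$$D_x(z):=\eta(z+\tau(x))-\eta(z)+\varphi(x)-\varphi(0)\in\mathcal E. \tag{8}$$

Now let $z$ be uniform on $\{0,\dots,p\}^{p\times(q-1)}$, and put $\bar\eta(w)=\mathbb E[\eta(z+w)-\eta(z)]$. Let $x[j]$ be the record that keeps the first $j$ features of $x$ and sets the rest to zero.

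The matrix $w_j=\tau(x[j])-\tau(x[j-1])$ depends only on $x_j$, and it is either zero or has a single entry equal to one. So $z$ and $z+w_j$ are within total variation distance $1/(p+1)$. Since $\mathcal E$ is convex and symmetric, (8) gives

$$\bar\eta(\tau(x[j]))-\bar\eta(\tau(x[j-1]))-\bar\eta(w_j)=\mathbb ED_{x[j-1]}(z+w_j)-\mathbb ED_{x[j-1]}(z)\in\frac{2}{p+1}\,\mathcal E .$$

Summing over $j$ yields $\bar\eta(\tau(x))-\sum_j\bar\eta(w_j)\in2\mathcal E$. Averaging (8) yields $\bar\eta(\tau(x))+\varphi(x)-\varphi(0)\in\mathcal E$.

The additive function $L(x)=\varphi(0)-\sum_j\bar\eta(w_j)$ therefore satisfies $\varphi(x)-L(x)\in3\mathcal E$ for all $x$. Hence $\gamma^*(\varphi)\le Ce^{q^2\mu^2}\mu R/a$. ∎

### A.5 Proof of Theorem 13

Let $\xi=\operatorname{Binom}(p,1/q)-p/q$. For parameters $0<s_0\le s_1$ and $\beta>0$, put

$$\Psi(s)=|s|\min\{|s|,s_1\},\qquad\Psi^*(s)=\Psi(s)\,\mathbb 1\{|s|>s_0\}.$$

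At the end of the proof we choose the parameters so that

$$s_0^2\ge\beta\log(2N)\qquad\text{and}\qquad\mathbb P(\Psi(\xi)\ge z)\le2e^{-2z/\beta}\ \text{ for all }z\ge s_0^2. \tag{9}$$

**The reference records.** Draw $y^1,\dots,y^N$ independently and uniformly from $\mathcal X$, and set $\xi_i(x)=\#\{j:x_j=y^i_j\}-p/q$. By (9) and a union bound over pairs, with probability at least $3/4$,

$$|\xi_i(y^l)|\le s_0\qquad\text{for all }i\ne l. \tag{10}$$

Integrating the tail in (9) gives $\mathbb Ee^{\Psi^*(\xi)/\beta}\le1+4e^{-s_0^2/\beta}\le1+2/N$. For fixed $x$, the variables $\xi_i(x)$ are independent copies of $\xi$. Markov's inequality and a union bound over the $q^p$ records show that, with probability at least $1-1/e$,

$$\max_x\sum_i\Psi^*(\xi_i(x))\le\Lambda:=\beta(p\log q+3). \tag{11}$$

Fix reference records that satisfy both (10) and (11).

**The query.** Let $\mathcal T=\{s_0,2s_0,4s_0,\dots\}\cap[s_0,s_1]$, and define

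$$\omega_\theta(s)=\operatorname{sign}(s)(|s|-\theta)_+,\qquad\omega=\sum_{\theta\in\mathcal T}\omega_\theta,\qquad\varphi(x)=\big(\omega(\xi_i(x))\big)_{i=1}^N .$$

For $\theta\in\mathcal T$ we have $|\omega_\theta(s)-s|\le\theta$ and $|\omega_\theta(s)|\le\Psi^*(s)/\theta$.

**Its sensitivity.** Let $x$ and $x'$ be uniformly chosen members of two $k$-tuples with equal margins. Since $\xi_i$ is additive, $\mathbb E\xi_i(x)=\mathbb E\xi_i(x')$. Put $\sigma_i^2=\mathbb E\Psi^*(\xi_i(x))+\mathbb E\Psi^*(\xi_i(x'))$. The two bounds on $\omega_\theta$ give

$$|\mathbb E\varphi_i(x)-\mathbb E\varphi_i(x')|\le\sum_{\theta\in\mathcal T}\min\{2\theta,\sigma_i^2/\theta\}\le6\sigma_i ,$$

where we summed geometric series over $\theta\le\sigma_i$ and over $\theta>\sigma_i$. By (11), $\sum_i\sigma_i^2\le2\Lambda$. Therefore $\delta_k(\varphi)\le6k\sqrt{2\Lambda}$.

**Its distance from additive functions.** By (10), $\varphi(y^l)=\omega_0e_l$, where $\omega_0=\omega(p-p/q)$.

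Let $L$ be additive, and let $\mathbf L$ be the $N\times N$ matrix with columns $L(y^l)$. Real additive functions form a space of dimension at most $pq=N/2$. The orthogonal projection $\Pi_0$ onto $\ker\mathbf L$ therefore has rank at least $N/2$.

If $\varphi-L$ takes values in $\Sigma^{1/2}B$, then $\omega_0I-\mathbf L=\Sigma^{1/2}W$, where every column of $W$ lies in $B$. By Cauchy–Schwarz for the Frobenius norm,

$$\omega_0N/2\le\operatorname{tr}\big((\omega_0I-\mathbf L)\Pi_0\big)\le\sqrt{N\operatorname{tr}\Sigma}.$$

Hence $\gamma^*(\varphi)\ge\omega_0\sqrt N/2$. After dividing $\varphi$ by $6\sqrt{2\Lambda}$, it remains to satisfy (9) with $\omega_0/\sqrt{\beta p\log q}\ge c\lambda$.

**The parameters.** If $s_1\ge p/q$, Bernstein's inequality gives, for $s>0$,

$$\mathbb P(|\xi|\ge s)\le2\exp\Big(-\frac{s^2}{2(p/q+s/3)}\Big)\le2e^{-\Psi(s)/(3s_1)} .$$

So the tail condition in (9) holds with $\beta=6s_1$. We use this value in the first two cases, and take $p\ge p_0$ throughout.

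*Case $q\le\sqrt p$.* Take $s_1=p/q$ and $s_0=\sqrt{6s_1\log(2N)}$. Since $s_1\ge\sqrt p$, we have $s_1/s_0\ge p^{1/5}$, and so $|\mathcal T|\ge\frac15\log_2p$. Every threshold except the largest is at most $p/4$, while $p-p/q\ge p/2$. Thus $\omega_0\ge cp\log p$, and the ratio is at least $c\sqrt{q/\log q}\,\log p$.

*Case $\sqrt p<q<p^2$.* Take $s_0=s_1=\max\{p/q,\,6\log(2N)\}$, which is at most $p/4$. Then $\omega_0\ge p/4$, and the ratio is at least $c\sqrt{p/(s_1\log q)}$. This is at least $c\lambda$, since $\log(2N)\le C\log q$.

*Case $q\ge p^2$.* Take $s_0=s_1=10$ and $\beta=40/\log q$. The first condition in (9) holds because $2N\le q^{5/2}$. For $s\ge10$, a union bound over sets of $\lceil s\rceil$ features gives $\mathbb P(|\xi|\ge s)\le(p/q)^s\le q^{-s/2}$, which implies the second. Since $\omega_0\ge p-11$, the ratio is at least $c\sqrt p$. ∎

### A.6 Proof of Theorem 7

Suppose $S_a\subseteq\Sigma^{1/2}B$. For $\varepsilon>0$, the function $(\Sigma+\varepsilon I)^{-1/2}\varphi$ has $\delta_a\le1$. The minimum in Theorem 10 is at most $C\kappa$, as one sees by treating $q\le p$ and $q>p$ separately.

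Hence some additive $L$ has $(\varphi-L)(\mathcal X)\subseteq(C\kappa/a)(\Sigma+\varepsilon I)^{1/2}B$. It follows that $a\gamma^*(\varphi)\le C\kappa\,\gamma(S_a)$, and Proposition 9 gives $\Gamma\le C\kappa$.

For $p\ge p_0$, the query of Theorem 13 has $\gamma(S_a)\le a\sqrt N$ and $\gamma^*(\varphi)\ge c\lambda\sqrt N$. Since $q\mu\le1$, Proposition 9 gives $\Gamma\ge c\lambda$. In all three cases $\lambda\ge c\kappa/\log^{3/2}q$, where the middle case uses $\log p\le2\log q$.

For $p<p_0$, the claimed lower bounds follow from $\Gamma\ge1$ after decreasing $c$. ∎

### A.7 Proof of Proposition 12

For real-valued $\varphi$, Theorem 3 bounds $\operatorname{dist}(\psi)$ in (5) by a constant. Hence $\operatorname{dist}(\varphi)\le C_1\sqrt q\,\delta_a(\varphi)/a$ for an absolute constant $C_1$.

Apply this to $\langle w,\varphi\rangle$ for each $w\in\mathbb R^d$. Additive functions have constant sum on $\mathcal D_t$, so for $X,X'\in\mathcal D_t$,

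$$\langle w,\phi(X)-\phi(X')\rangle\le\frac{2C_1\sqrt q\,H(X,X')}{a}\,\max_{s\in K}\langle w,s\rangle .$$

Thus $\phi(X)-\phi(X')$ lies in $\operatorname{span}(S_a)$ and has $K$-norm at most $2C_1\sqrt q\,H(X,X')/a$. With the noise multiplied by $4C_1\sqrt q$, the output densities differ by a factor of at most $e^{\epsilon H(X,X')/(2a)}$. Theorem 4 completes the proof. ∎

### A.8 Proof of Proposition 14

The set $S_3$ consists of the integer matrices with zero margins and $\ell_1$ norm at most $6$. It spans the $(q-1)^2$-dimensional space of matrices with zero margins.

An entry of absolute value at least $2$ would force $\ell_1$ norm at least $8$, so all entries lie in $\{0,\pm1\}$. This gives $\delta_3=2$ for $q=2$ and $\delta_3\le\sqrt6$ in general. For $q\ge3$, equality is attained by replacing the records $(0,0),(1,1),(2,2)$ with $(0,1),(1,2),(2,0)$.

The function $(e_{x_1}-\mathbf 1/q)(e_{x_2}-\mathbf 1/q)^\top$ differs from $\varphi$ by an additive function $L$, and it takes values in the same space. Its values have squared norm $(1-1/q)^2$. Two distinct values have inner product $-(1-1/q)/q$ or $1/q^2$. Its sensitivity is therefore $\sqrt{2(1-1/q)}$.

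Adding Gaussian noise in that space at level $\mu/3$, and then adding $L[t]$, gives the stated error. The ratio to the customized error is $3/2$ for $q=2$ and $\sqrt{3(1-1/q)}$ for $q\ge3$. ∎
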